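# OPTIMAL LEARNING UNDER BROWNIAN PERCEPTIONS AND NOISY FEEDBACK USES FINITELY MANY ACTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An agent repeatedly picks an action from an interval after seeing an i.i.d. payoff shock with a bounded density. She learns an unknown outcome function from observations with Gaussian noise. Her prior is Brownian, so that imprecision grows in proportion to distance. Under smoothness and single-crossing conditions on payoffs, and for every discount factor below one, an optimizing agent almost surely tries only finitely many actions in her infinite life. This holds when the outcome function is drawn from her prior. It also holds for every fixed Hölder-1/2 outcome function under which each action is the unique optimum for some shock. If the prior covariance is instead continuously differentiable, she almost surely never repeats an interior action.

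## 1. INTRODUCTION

Vega-Redondo [1993] argued that simple and inertial behavior can be an optimal response to imprecise perceptions. An agent who knows less about an action the farther it lies from her experience has a reason to keep to what she has tried. The natural objection is that she can learn, and Vega-Redondo [1992] took it up. In his dynamic model a myopic agent may end at any *status-quo optimal* action. A far-sighted one reaches a true optimum, provided that all the payoff functions she entertains are smooth and quasi-concave.

That analysis holds the decision problem fixed. Simplicity, however, concerns the way behavior responds when the problem varies. The question behind both papers therefore remains. If circumstances keep changing, will a far-sighted agent with imprecise perceptions refine her behavior indefinitely, or will she settle on a few actions?

This paper answers the question for one-dimensional actions, Brownian perceptions and Gaussian observation noise. The agent is Bayesian, bears no cost of adjustment or attention, and may be risk neutral. Under the conditions of Section 2, she almost surely **uses only finitely many distinct actions over the entire infinite horizon**, whatever her discount factor below one. The conclusion holds under her own prior. It also holds when the true problem is smooth and every action in the interval is the unique optimum in some circumstance. Finally, it depends on the form of imprecision: if the prior covariance is continuously differentiable, no interior action is ever chosen twice.

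The analysis connects with three lines of research.

The first concerns incomplete learning, as in Rothschild [1974], McLennan [1984] and Aghion, Bolton, Harris & Jullien [1991]. For independent arms, Banks & Sundaram [1992] and Brezzi & Lai [2000] use index policies to study lock-in on one arm. Kaji, Kandori & Yamamoto [2026] prove that optimal learning fails at almost every regular parameter of a Gaussian linear regression. Here the arms form a correlated continuum, and the shocks give a permanent incentive to vary the action. The conclusion is also of a different kind, since the agent stops trying new actions at a finite date.

The second concerns discrete behavior in continuous problems. The closest paper in economic content is Ilut, Valchev & Vincent [2020], where Knightian uncertainty creates kinks at previously charged prices and makes those prices recur. Jung, Kim, Matějka & Sims [2019] obtain discrete actions from information costs. The present result needs neither ingredient. I know of no earlier theorem that yields a finite lifetime set of actions for an optimal Bayesian experimenter who faces a continuum of actions and circumstances.

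The third is the Brownian model of trial and error introduced by Callander [2011]. Wong [2025] solves a forward-looking version with continuous exploration. The agent below may move anywhere at any date and observes outcomes with noise. I do not compute her optimal plan.

Section 2 sets out the model, and Section 3 contains the two main theorems. Section 4 considers smoother perceptions, and Section 5 summarizes. Proofs are collected in the Appendix.

## 2. THE MODEL

The choice set is $\Gamma=[\ell_0,\ell_1]$, with $0<\ell_0<\ell_1$. At each date $t=1,2,\dots$ the agent observes a circumstance $\theta_t$ in a compact interval $\Theta$. She then chooses $x_t\in\Gamma$ and observes the outcome
$$\omega_t=\hat\psi(x_t)+\eta_t .$$
The outcome function $\hat\psi$ is unknown and constant over time. The $\eta_t$ are i.i.d. standard normal, and $\hat\psi$, $(\eta_t)$ and $(\theta_t)$ are independent. Her current payoff is $V(\omega_t)+b(x_t,\theta_t)$, and her discount factor is $\delta\in[0,1)$.

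**(A.1) Payoffs.** *$V$ and $b$ are twice continuously differentiable, $V'$ and $V''$ are bounded, $V'>0$, and $b_{x\theta}>0$.*

**(A.2) Varying circumstances.** *The $\theta_t$ are i.i.d., with a bounded density and support $\Theta$.*

**(A.3) Brownian perceptions.** *The prior over outcome functions is Gaussian, with a twice continuously differentiable mean $\mu_0$ and covariance $s_0(x,y)=\min(x,y)$.*

Under (A.3), the variance of the difference between the mean outcomes of two actions equals the distance between them. Any positive noise variance, Brownian scale and prior variance at $\ell_0$ reduce to this case by affine changes of units. Relative to Vega-Redondo [1992], observation is noisy, updating is Bayesian, and $\theta$ enters payoffs rather than the choice set.

Let $\mu_t$ and $s_t(\cdot,\cdot)$ be the posterior mean and covariance after $t$ dates, and write $s_t(x)=s_t(x,x)$. For a standard normal $\xi$, put
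$$\bar V(m,s)=E\,V\big(m+\sqrt{1+s}\,\xi\big),\qquad \pi(x,\theta)=\bar V(\hat\psi(x),0)+b(x,\theta).$$
Thus $\pi$ is the true expected payoff. An action is *substantively optimal* (s-optimal) at $\theta$ if it maximizes $\pi(\cdot,\theta)$.

Let $W_t(x)$ be the highest expected payoff from the dates after $t+1$, discounted to $t+1$, when $x_{t+1}=x$. Define
$$J_t(x)=\bar V(\mu_t(x),s_t(x))+W_t(x).$$

**Definition 1:** *A plan is **optimal** if, for every $t$, the action $x_{t+1}$ almost surely maximizes $J_t(x)+b(x,\theta_{t+1})$ on $\Gamma$.*

This is Bellman's condition, and such plans exist (see Lemma 7). Ties may be broken at random. Since Gaussian densities are positive, a null set of finite histories under the prior is also null under every fixed $\hat\psi$.

I consider two specifications of the truth.

**(T.1)** *$\hat\psi$ is drawn from the prior.*

**(T.2)** *$\hat\psi$ is a fixed function, Hölder continuous with exponent $1/2$.*

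The second will sometimes be combined with a richness condition, under which an informed agent would use every action.

**(R)** *Each $x\in\Gamma$ is the unique s-optimal action at some $\theta\in\Theta$.*

## 3. LEARNING DYNAMICS

The first result does not require optimality. A *path* is any random sequence of actions in which $x_t$ is determined before $\eta_t$ is drawn.

**Definition 2:** *A path is **status-quo optimal** if, almost surely, there is a $\kappa<\infty$ such that*
$$\mu_{t-1}(x_t)\ \ge\ \mu_{t-1}(y)-\kappa|y-x_t|\qquad\text{for all } t \text{ and all } y\in\Gamma. \tag{1}$$

Once taken as the status quo, each action survives a comparison in which its rivals are penalized in proportion to their distance. This is Vega-Redondo's equilibrium notion with a linear premium for imprecision, applied to current beliefs. It is also the inequality in the variational principle of Ekeland [1974].

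Let $A$ be the set of subsequential limits of $(x_t)$.

**Theorem 1:** *Assume (A.3) and either (T.1) or (T.2). Along every status-quo optimal path, almost surely, $A$ is finite and, for every $q>0$,*
$$\#\{t:\operatorname{dist}(x_t,A)\ge\rho\}=O(\rho^{-q})\qquad\text{as }\rho\to0 .$$

Theorem 1 still allows infinitely many ever smaller adjustments. The main result excludes them for an optimizing agent.

**Theorem 2:** *Assume (A.1)–(A.3), and either (T.1), or (T.2) together with (R). For every $\delta\in[0,1)$ and every optimal plan, the following hold almost surely.*

*(i) The set $\{x_1,x_2,\dots\}$ is finite.*

*(ii) Outside a finite set of circumstances, $\pi(\cdot,\theta)$ has a unique maximizer $x^A(\theta)$ on $A$, and $x^A$ is a nondecreasing step function. For every $\varepsilon>0$, from some date on, $x_t=x^A(\theta_t)$ whenever $\theta_t$ is at least $\varepsilon$ away from that finite set.*

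The reasons can be described informally. Moving an experiment by a distance $d$ changes its covariance with every other outcome by at most $d$. Because observation is noisy, its informational value then changes by at most a multiple of $d$. Patience raises this multiple but leaves it finite. Optimal paths are therefore status-quo optimal.

Next, every observation puts a kink in the posterior mean. A sufficiently bad one creates a dent in which no action satisfies (1). The agent does not go back, so the dent is never corrected. This is a spatial form of the "hot stove" effect of Denrell & March [2001].

The difficulty is that she can go around a dent, or advance by steps too small to create one. The proof deals with this through a deterministic inequality (Lemma 4): along a status-quo optimal path, the weighted sum of the noise observed in *any* interval must stay above a barrier. Random walks rarely do so for long. It follows that few intervals are visited often, and then that two nearby intervals cannot both be. Lastly, random circumstances make extremely small steps improbable under an optimal plan.

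**Example 1: A correct initial guess**

Let $\Gamma=\Theta=[1,2]$, with $\theta$ uniform, $V(\omega)=\omega$, $b(x,\theta)=\theta x$ and $\hat\psi(x)=-x^2/2$. The s-optimal action is $x=\theta$, so (T.2) and (R) hold. Suppose even that $\mu_0=\hat\psi$. An agent who followed her initial guess forever would always act optimally. By Theorem 2, an agent who learns optimally ends with a step function, which is s-optimal at only finitely many circumstances.

**Remark 1: The two specifications of the truth**

For Brownian outcomes and quadratic $b$, the informed optimum itself moves by jumps (Groeneboom [1989]). The content of Theorem 2 under (T.1) is that search ends after finitely many new actions. Under (T.2) and (R), the steps themselves are produced by learning.

## 4. SMOOTHER PERCEPTIONS

Suppose that the variance of outcome differences is $|x-y|^\alpha$, as it is for the fractional Brownian covariance $(x^\alpha+y^\alpha-|x-y|^\alpha)/2$. Assumption (A.3) is the case $\alpha=1$. For $1<\alpha<2$ this covariance is continuously differentiable, and the next result applies.

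**Theorem 3:** *Assume (A.1)–(A.3), but replace $s_0$ by any continuously differentiable covariance on $\Gamma\times\Gamma$. For every $\delta\in[0,1)$, every optimal plan and every $\hat\psi$, almost surely no interior action is chosen twice.*

Repetition of interior actions thus disappears as soon as $\alpha$ exceeds one.

## 5. SUMMARY

With Brownian perceptions and Gaussian noise, simple behavior survives optimal learning under the conditions of Theorem 2. It requires neither myopia nor risk aversion. The proof uses the order of the line and the Markov structure of the prior. It does not cover multidimensional actions or the exponents $\alpha<1$, and it gives no bound on the number of actions used.

## APPENDIX

The letter $C$ denotes constants that may change from line to line but do not depend on dates or scales. A set *receives* the action $x_i$ if it contains it, and actions are counted with multiplicity. The unit mass at $x$ is $\Delta_x$.

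### Preliminaries

Put $\psi=\hat\psi-\mu_0$ on $\Gamma$, $\psi(0)=0$, $y_i=\psi(x_i)+\eta_i$ and $f_t=\mu_t-\mu_0$. Fix $w\in\Gamma$ and let $G=s_t(w,\cdot)$. Gaussian conditioning gives, with sums over $i\le t$,
$$f_t=\sum (y_i-f_t(x_i))\min(\cdot,x_i),\qquad G=\min(\cdot,w)-\sum G(x_i)\min(\cdot,x_i),\qquad f_t(w)=\sum G(x_i)y_i .$$
These formulas extend $f_t$ and $G$ to $[0,\infty)$. Both vanish at $0$ and are constant beyond $\ell_1$. The first formula is the spline equation (cf. Kimeldorf & Wahba [1970])
$$-f_t''+\sum f_t(x_i)\Delta_{x_i}=\sum y_i\Delta_{x_i}. \tag{2}$$

A function that makes the left side of (2) a nonnegative measure is concave wherever it is negative. It is therefore nonnegative on an interval if it is nonnegative at the endpoints. I call this the *comparison principle*.

The same reasoning gives $G\ge0$. Hence $G$ is convex on each side of $w$ and is largest at $w$. The measure $\nu=G'(0)\Delta_0+\sum G(x_i)\Delta_{x_i}$ has mass one, and $|G'(y)|$ is the $\nu$-mass lying beyond $y$ as seen from $w$. Consequently
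$$|G'(y)|\le\min\Big\{1,\frac{s_t(w)}{|y-w|}\Big\},\qquad \int|y-w|\,d\nu\le2s_t(w),\qquad f_t(w)=\int\psi\,d\nu+\sum G(x_i)\eta_i. \tag{3}$$
If $k$ actions lie within $r$ of $w$, prediction by their average shows that
$$s_t(w)\le 1/k+r. \tag{4}$$

For $\gamma>0$ and a fixed Borel set $F$, define
$$Z(\gamma,F)=\gamma\,\sup_{t\ge0}\Big(-\sum_{i\le t,\ x_i\in F}(\eta_i+\gamma)\Big).$$

**Lemma 1:** *Let $L$ be a finite set of integers, let $\gamma_l=\gamma2^{-l}$, and let the sets $F_l$ be fixed. Along any path,*
$$E\exp\Big(\tfrac14\sum_{l\in L}Z(\gamma_l,F_l)\Big)\le C^{|L|}.$$

**Proof:** Let $T_l$ be the first date at which the process whose supremum is $Z(\gamma_l,F_l)$ exceeds $z_l$. Put $\lambda_i=\sum_l\gamma_l1\{x_i\in F_l,\ i\le T_l\}$. The $\gamma_l$ are geometric, so $\lambda_i^2\le4\sum_l\gamma_l^21\{x_i\in F_l,\ i\le T_l\}$. If all $T_l$ are finite, the positive martingale $\exp(-\frac12\sum\lambda_i\eta_i-\frac18\sum\lambda_i^2)$ therefore reaches $\exp(\frac12\sum z_l)$. This has probability at most $\exp(-\frac12\sum z_l)$. Now sum over integers $z_l\ge-1$. ∎

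**Lemma 2:** *Along any path, almost surely $\sup_t\|f_t\|_\infty<\infty$. Moreover, for every $a\in A$, $s_t(x)\to0$ and $f_t(x)\to\psi(a)$ as $(t,x)\to(\infty,a)$.*

**Proof:** By (3) and (4), it remains to treat $e_t(w)=\sum G(x_i)\eta_i$, which solves (2) with data $\eta_i$. Fix $\gamma>0$ and put $Y(p,p')=Z(\gamma,(p,p'))/\gamma$ for $0<p<p'<\ell_1+1$. By Lemma 1 and Fubini's theorem, $\|Y\|_{L^4}<\infty$ almost surely.

Suppose that $e_t(z)=-2\gamma-d$, with $z\in\Gamma$ and $d>0$. Let $(u,v)$ be the component of $\{e_t<-2\gamma\}$ containing $z$. For almost all $u<p<z<p'<v$,
$$e_t'(p)-e_t'(p')\ \ge\ \gamma\,\#\{i\le t:p<x_i<p'\}-Y(p,p'). \tag{5}$$
If $v<\infty$, integration over $(u,z)\times(z,v)$ gives $d(v-u)\le\|Y\|_{L^4}[(z-u)(v-z)]^{3/4}$. If $v=\infty$, integration over $(u,z)\times(\ell_1,\ell_1+1)$ gives $d\le\|Y\|_{L^4}(z-u)^{3/4}$. In both cases
$$d\le C\|Y\|_{L^4}\min(z-u,v-z)^{1/2}.$$
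So $e_t$ is uniformly bounded below, and by symmetry above.

If $d\ge\gamma$, then $(u,v)\supset(z-2r,z+2r)$ for some $r\in(0,1/2)$ independent of $t$ and $z$. Integrating (5) over $(z-2r,z-r)\times(z+r,z+2r)$ bounds the number of actions within $r$ of $z$, uniformly in $t$ and $z$. No such bound holds for large $t$ and $z$ near $a$. Thus $\liminf e_t(z)\ge-3\gamma$. Let $\gamma\to0$ and use symmetry. ∎

### Proof of Theorem 1

Define
$$\Omega_l(w)=\sup_{y\in\Gamma\cup\{0\}}\frac{|\psi(y)-\psi(w)|}{2^{-l}+2^l|y-w|}.$$
Besides continuity, the only property of the truth that is needed is
$$\sup_{w\in\Gamma}\ \sum_{l=0}^{m}\Omega_l(w)=O(m). \tag{6}$$
Under (T.2), the $\Omega_l$ are uniformly bounded. Under (T.1), $\Omega_l(w)$ is at most one plus the sum of the four variables
$$2^l\sup_{r\ge0}\big[\pm(\psi(w\pm r)-\psi(w))-2^lr\big].$$
The proof of Lemma 1, in continuous time, and Hölder's inequality give $E\exp(\frac1{16}\sum_{l\le m}\Omega_l(w))\le C^{m+1}$. Also $\Omega_l(w')\le4\Omega_l(w)$ if $|w-w'|\le4^{-l}$. A union bound over a grid of mesh $4^{-m}$ and the Borel–Cantelli lemma yield (6) almost surely.

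From now on, condition on $\hat\psi$. By (1) and Lemma 2, there is almost surely an integer $B$ such that, for all $t$,
$$\|f_{t-1}\|_\infty\le B,\qquad f_{t-1}(y)\le f_{t-1}(x_t)+B|y-x_t|\quad\text{for all }y\ge0. \tag{7}$$
It suffices to fix $B$ and discard all actions from the first date at which (7) fails. This truncation is decided before $\eta_t$ is drawn, so Lemma 1 still applies. Constants may now depend on $\hat\psi$ and $B$.

**Lemma 3:** *There is a fixed probability distribution over pairs $(j,F)$, with $j$ an integer and $F$ an interval, that has the following property. Let $\zeta_l(w,U)$ be the average of $Z(2^{j-l},(w+4^{-l}F)\setminus U)$ under this distribution. If at least $4^l$ of $x_1,\dots,x_t$ lie within $4^{-l}$ of $w\in\Gamma$, then for every Borel set $U$,*
$$f_t(w)-\psi(w)\ \ge\sum_{i\le t,\ x_i\in U}G(x_i)\eta_i-C2^{-l}\big(1+\Omega_l(w)+\zeta_l(w,U)\big).$$

**Proof:** Put $\gamma=2^{-l}$ and $c(y)=\gamma+|y-w|/\gamma$. By (3) and (4), $G\le2\gamma^2$ and $\int c\,d\nu\le5\gamma$. Hence
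$$f_t(w)-\psi(w)-\sum_{x_i\in U}G(x_i)\eta_i\ \ge\ -5\gamma(1+\Omega_l(w))+\sum_{x_i\notin U}G(x_i)(\eta_i+c(x_i)).$$
Split $[w,\infty)$ into $F_{-1}=[w,w+\gamma^2)$ and $F_j=[w+2^j\gamma^2,w+2^{j+1}\gamma^2)$, $j\ge0$. On $F_j=[p,p')$ we have $c\ge2^j\gamma$, $|G'|\le2\gamma^2/|F_j|$ and $G(y)=G(p')+\int_y^{p'}|G'|$. The contribution of $F_j$ to the last sum is therefore at least
$$-2^{1-j}\gamma\Big[Z(2^j\gamma,F_j\setminus U)+\frac1{|F_j|}\int_{F_j}Z\big(2^j\gamma,[p,z)\setminus U\big)\,dz\Big].$$
The left side of $w$ is treated in the same way, with $G=0$ on the negative half-line. The weights $2^{-j}$ are summable, which gives the claim. ∎

By Lemma 1 and Jensen's inequality,
$$E\exp\Big(\tfrac14\sum_{l\in L}\zeta_l(w,U)\Big)\le C^{|L|}. \tag{8}$$

The *shortfall* of an action $x_t$ in an interval $I$ is $(\sup_{I\cap\Gamma}\psi-f_{t-1}(x_t))^+$. Suppose that $I$ lies within $4^{-l}$ of $w$. By (7), the shortfall is at most
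$$(\psi(w)-f_{t-1}(w))^++C2^{-l}(1+\Omega_l(w)). \tag{9}$$
Once $I$ has received $4^l$ actions, all later shortfalls in $I$ are thus at most
$$C2^{-l}\big(1+\Omega_l(w)+\zeta_l(w,\emptyset)\big). \tag{10}$$
Every shortfall is also at most $C$. Apply (6), (8) and (10) to all $l\le\log_4N$ and all $w$ in a grid of mesh $1/(2N)$. Outside an event whose probability is $O(N^{-p})$ for every $p$, this gives:

**(S)** *In every interval of length at most $1/(2N)$, and for every $k$, the $k$-th action has shortfall at most $(\log N)^2/\sqrt{\min(k,N)}$.*

The next lemma provides the barrier described in Section 3.

**Lemma 4:** *Let $I\subset(0,\infty)$ be a bounded open interval. Let $\varphi\ge0$ be $\lambda$-Lipschitz, concave on $I$ and zero outside $I$. For those $i\le t$ with $x_i\in I$, suppose that the shortfalls are bounded by numbers $h_i$ that are nonincreasing in $i$, and that*
$$2B+|\eta_i|\le K\big(|I|/\operatorname{dist}(x_i,\partial I)\big)^{1/2}.$$
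*Then*
$$\sum_{i\le t}\varphi(x_i)\big(\eta_i+h_i+4K|I|\big)\ \ge\ -8K\lambda|I| .$$

**Proof:** For $(u,v)\subset I$, let $g_{uv}$ solve (2) on $(u,v)$ with data $\eta_i+h_i$ and zero boundary values. Put $\chi(y)=K(2|I|/\operatorname{dist}(y,\partial I))^{1/2}$, so that $\int_I\chi=4K|I|$. I claim that
$$g_{uv}\ge-\int_u^v\chi . \tag{11}$$
The proof is by induction on the number of distinct actions in $(u,v)$. If there are none, $g_{uv}=0$.

Otherwise let $x=x_j$ be the *latest* action in $(u,v)$, and put $d=(x-u)(v-x)/(v-u)$. Let $\tilde g$ be the solution with observation $j$ omitted. The function $F=f_{j-1}-\sup_{I\cap\Gamma}\psi+h_j$ solves the same equation as $\tilde g$, with data that are no larger, and $F(x)\ge0$. By (7), its boundary values are at most $F(x)+B(x-u)$ and $F(x)+B(v-x)$.

The affine function with these two boundary values is nonnegative and equals $F(x)+2Bd$ at $x$. By comparison, $F$ is at most $\tilde g$ plus this affine function. Hence $\tilde g(x)\ge-2Bd$.

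Restoring observation $j$ gives
$$g_{uv}(x)=\frac{\tilde g(x)+d'(\eta_j+h_j)}{1+d'},$$
where $d'$ is the value at $(x,x)$ of the Green function of the equation for $\tilde g$. By comparison, $0\le d'\le d$. Therefore $g_{uv}(x)\ge-(2B+|\eta_j|)d$.

Since $d\le\min(x-u,v-x)$, we have $\chi\ge2B+|\eta_j|$ on $(x-d,x+d)$. So $g_{uv}(x)$ is at least $-\int_x^v\chi$, and also at least $-\int_u^x\chi$. By comparison,
$$g_{uv}\ge g_{ux}-\int_x^v\chi\ \text{ on }(u,x),\qquad g_{uv}\ge g_{xv}-\int_u^x\chi\ \text{ on }(x,v).$$
The induction hypothesis now gives (11).

Finally, let $g$ be the solution on all of $I$. Integration by parts gives
$$\sum\varphi(x_i)(\eta_i+h_i)=\sum\varphi(x_i)g(x_i)+\int_Ig\,d(-\varphi').$$
Here $g\ge-4K|I|$, and $d(-\varphi')$ is a nonnegative measure on $I$ of mass at most $2\lambda$. ∎

A *cell* is a half-open dyadic interval of length at most one. The union of a cell $Q$ and its two neighbors is written $3Q$. In the next two lemmas, $q\in(0,1/4]$ is fixed and $\rho\to0$ through powers of two.

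**Lemma 5:** *Let $H(\rho)$ be one plus the expected number of cells of length $\rho$ that ever receive at least $\rho^{-q}$ actions. Then $H(\rho)=\rho^{-o(1)}$.*

**Proof:** Call $Q$ a *pioneer* if, at some date, $Q$ has received at least $|Q|^{-q}$ actions while $3Q$ has received at most $9|Q|^{-q}$. Let $H^*(\rho)$ be the expected number of pioneers of length $\rho$.

*Step 1: Pioneers control $H$.* Build a growing set $\mathcal E$, starting from the integers in $[0,\ell_1+1]$, so as to preserve the following property: every cell with $\operatorname{dist}(Q,\mathcal E)\ge4|Q|$ has received fewer than $|Q|^{-q}$ actions. Whenever $x_t$ causes a violation, add $x_t$ to $\mathcal E$. This restores the property.

Let $Q$ be the largest violating cell at such a date. Just before that date, each of the six half-length cells in $3Q$ had fewer than $2^q|Q|^{-q}$ actions. So $Q$ is a pioneer. The cell of twice the length containing $Q$ is not violating, so $x_t$ is within $10|Q|$ of the previous set $\mathcal E$. Adding $x_t$ thus enlarges the $5\rho$-neighborhood of $\mathcal E$ by a length of at most $10\min(|Q|,\rho)$.

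No cell plays this role twice, and every cell counted in $H(\rho)$ lies in the final neighborhood. Hence
$$H(\rho)\le C+10\sum_{r\text{ dyadic}}H^*(r)\min(1,r/\rho). \tag{12}$$

*Step 2: Counting pioneers.* Suppose that $\beta=\limsup\log H(\rho)/\log(1/\rho)$ is positive. Clearly $\beta\le1$. Put
$$\varepsilon=\beta/10,\qquad n=\rho^{-q},\qquad N=\lceil n^{1+2\varepsilon}\rceil,\qquad\Lambda=(\log n)^3 .$$
Let $D$ be the power of two in $(\rho\sqrt n/2,\rho\sqrt n]$. For small $\rho$, $3D\le1/(2N)$. Call cells $P$ of length $D$ *parents*. Since $n/3\ge D^{-q}$, the expected number of parents for which $3P$ ever receives $n$ actions is at most $3H(D)$.

Fix a parent $P$, and let $\tau$ be the date of the $N$-th action in $3P$. If $x_i$ is the $k$-th action in $3P$, put $h_i=\Lambda/\sqrt{\min(k,N)}$. For each cell $Q\subset P$ of length $\rho$, let $\varphi_Q$ be the trapezoid equal to one on $Q$ and zero outside $3Q$.

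Call an action in $3Q$ *late* if it comes after $\tau$ and is among the first $9n$ in $3Q$. Let $m'_Q$ be the number of late actions, and $m_Q$ the number of them that lie in $Q$. Let $Y_Q$ be the sum of $\varphi_Q(x_i)\eta_i$ over late actions. All three are zero if $\tau=\infty$. Lateness is decided before the noise is drawn, so $EY_Q=0$ and $EY_Q^2\ge Em_Q$.

By (S) and Gaussian martingale tail bounds, the following hold for all $P$ and $Q$, outside an event of probability $O(\rho^p)$ for every $p$:

- the $h_i$ bound the shortfalls;
- $2B+|\eta_i|\le\Lambda$ for the first $N$ actions in $3Q$;
- $|Y_Q|\le\Lambda\sqrt n$ and $\big|\sum_{i\le\tau}\sum_{Q\subset P}\varphi_Q(x_i)\eta_i\big|\le\Lambda\sqrt N$.

When these hold and $\tau<\infty$, define $X_Q=24\Lambda+\sum_{i\le\tau}\varphi_Q(x_i)(\eta_i+2h_i)$. Apply Lemma 4 to the interior of $3Q$ with $K=\Lambda$, at date $\tau$ and at the last late action. Since $12\Lambda\rho\le h_i$, it gives
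$$X_Q\ge0,\qquad Y_Q^-\le X_Q+2\Lambda N^{-1/2}m'_Q .$$
Moreover $\sum_{Q\subset P}X_Q\le C\Lambda\sqrt N$, because $P$ contains at most $\sqrt n$ cells and $\sum_Q\varphi_Q\le2$.

Up to terms from the exceptional event, $Em_Q\le\Lambda\sqrt n\,E|Y_Q|=2\Lambda\sqrt n\,EY_Q^-$. By the Cauchy–Schwarz inequality, all such terms sum to $o(1)$. Summing over all cells,
$$\sum Em_Q\le C\Lambda^2n^{1+\varepsilon}H(D)+C\Lambda^2n^{-\varepsilon}\sum Em'_Q. \tag{13}$$

Suppose that $Q$ is not at an end of its parent and that none of the five cells centered on $Q$ ever receives $n$ actions. Then $m'_Q$ is the sum of $m_{Q'}$ over the three cells $Q'\subset3Q$. In every case $m'_Q\le9n$. Therefore
$$\sum Em'_Q\le3\sum Em_Q+Cn\,[H(D)+H(\rho)].$$
Substituting in (13) and using $\Lambda^2n^{-\varepsilon}\to0$,
$$\sum Em_Q\le C\Lambda^2n\,[n^{\varepsilon}H(D)+n^{-\varepsilon}H(\rho)].$$

If $Q\subset P$ is a pioneer, then $3P$ receives at least $n$ actions. Moreover, either $m_Q\ge n/2$, or $Q$ receives at least $n/2$ of the first $N$ actions in $3P$. At most $2N/n$ cells per parent do the latter. Since $H(D)\le\rho^{-\beta-o(1)}n^{-5\varepsilon}$,
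$$H^*(\rho)\le C\Lambda^2[n^{2\varepsilon}H(D)+n^{-\varepsilon}H(\rho)]\le\rho^{-\beta+q\varepsilon-o(1)} .$$
So $H^*(\rho)=O(\rho^{-\beta'})$, where $\beta'=\beta-q\varepsilon/2\in(0,1)$. By (12), $H(\rho)=O(\rho^{-\beta'})$, which contradicts the definition of $\beta$. ∎

**Lemma 6:** *There is a $c>0$ such that, with probability $1-O(\rho^c)$, no two cells of length $\rho$ at a distance in $[2\rho,8\rho]$ both receive at least $n=\rho^{-q}$ actions.*

**Proof:** *Step 1: Choice of boundaries.* Let $r$ be the power of two in $(\rho n^{-1/10}/2,\rho n^{-1/10}]$. Call a cell of length $r$ *light* if it receives fewer than $n^{1/10}$ actions in all. Apply Lemma 5 with exponent $q/20$, and then Markov's inequality. With probability $1-O(n^{-1/20})$, at least half of the $r$-cells in every $\rho$-cell are light.

Given a pair $Q,Q'$ as in the statement, pick an $r$-cell in each neighbor of $Q$, and let $U$ be their convex hull. Form $U'$ from $Q'$ in the same way. These intervals are disjoint. On the event just described, all four end cells are light for at least $1/16$ of the possible choices.

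It is therefore enough to prove, uniformly over fixed $U,U'$ and for some $c'>0$, that
$$\Pr(U,U'\text{ both receive }n\text{ actions and have light ends})\le Cn^{-c'}\Pr(3Q\text{ receives }\sqrt n\text{ actions})+O(\rho^2). \tag{14}$$
Indeed, there are $O(1/\rho)$ pairs, and the probabilities on the right sum to $n^{o(1)}$ by Lemma 5.

*Step 2: Regular scales.* Fix $w\in Q\cap\Gamma$. Both intervals lie within $11\rho$ of $w$, and $\rho\le n^{-4}$. Let $L=\{l:\sqrt n\le4^l\le n/4\}$. Let $\tau_l$ be the first date at which each interval has received at least $k=4^l$ actions. At that date one of them has exactly $k$. The argument is symmetric, so call it $U$.

For $i\le\tau_l$ with $x_i\in U$, let $\bar h_i$ be the largest shortfall in $U$ at dates from $i$ to $\tau_l$. Let $\zeta_l^{\circ}$ be $\zeta_l(w,U)$ with all suprema restricted to dates up to $\tau_l$. Call $l$ *regular* if
$$\Omega_l(w)+\zeta^{\circ}_l\le M,\qquad\sum_{i\le\tau_l,\,x_i\in U}\eta_i\le M\sqrt k,\qquad\sum_{i\le\tau_l,\,x_i\in U}\bar h_i\le M\sqrt k. \tag{15}$$
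Regularity is determined at date $\tau_l$.

The second quantity in (15), divided by $\sqrt k$, is at most one plus the variable $Z(2^{-l},U)$ computed for the noise $-\eta$. By (10), the third, divided by $\sqrt k$, is at most
$$C\sum_{j=0}^l2^{j-l}\big(1+\Omega_j(w)+\zeta_j(w,\emptyset)\big).$$
By (6), (8) and Lemma 1, these bounds and $\Omega_l(w)+\zeta_l(w,U)$, summed over $l\in L$ and over both intervals, total at most $C\log n$ with probability $1-O(\rho^2)$. For a large constant $M$, at most half of the scales in $L$ are then irregular.

*Step 3: Each regular scale ends the contest with probability bounded below.* Let $E_l$ be the event that $\tau_l<\infty$ and that, up to $\tau_l$,

- each end cell has received fewer than $n^{1/10}$ actions, and
- $2B+|\eta_i|\le\log n$ for the first $n$ actions in each interval.

I claim that if $l\in L$ is regular, then $E_{l+1}$ has conditional probability at most $1-c_0$ given the past at $\tau_l$. Here $c_0>0$ is a constant.

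Suppose that $l$ is regular, that $E_{l+1}$ occurs, and that $\zeta_l(w,U)\le M_1$, a constant fixed below. Put $h=M_2/\sqrt k$. I show by induction that, for $M_2$ large enough, the next $k$ actions in $U$ have shortfall at most $h$.

Assume this up to a date $t\in[\tau_l,\tau_{l+1}]$ at which $U$ has received $m\in[k,2k]$ actions, with total noise $S_t$. Apply Lemma 4 to the interior of $U$ with $K=\log n$. Take for $\varphi$ the trapezoid equal to one between the end cells. Take $h_i=\bar h_i+h$ for $i\le\tau_l$, and $h_i=h$ afterwards. The end cells and the terms in $K$ contribute $O(n^{1/10}\log n)$, which is less than $\sqrt k$. Thus
$$S_t\ge-(M+1)\sqrt k-mh. \tag{16}$$

The function $G=s_t(w,\cdot)$ is 1-Lipschitz and $\sum G(x_i)\le1$. Counting the $m$ actions in $U$ and $k$ of those in $U'$ gives $(m+k)G(w)\le1+33\rho k$. So $G(w)\le1/k$ and $mG(w)\le3/4$. By (16),
$$\sum_{i\le t,\,x_i\in U}G(x_i)\eta_i\ \ge\ G(w)S_t-22\rho k\log n\ \ge\ -\frac{M+2}{\sqrt k}-\frac34h .$$
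By Lemma 3 and (9), an action $x_{t+1}\in U$ has shortfall at most $\frac34h+C(1+M+M_1)/\sqrt k$. For large $M_2$ this is at most $h$, which completes the induction.

Now use (16) with $m=2k$, together with (15). The $k$ new noise terms in $U$ sum to at least $-M_3\sqrt k$, where $M_3=2M+1+2M_2$.

Let $\Pr'$ be the conditional law under which the next $k$ noise terms in $U$ have mean $-(M_3+2)/\sqrt k$, with everything else unchanged. By Chebyshev's inequality, the $\Pr'$-probability that all $k$ occur and sum to at least $-M_3\sqrt k$ is at most $1/4$.

The noise outside $U$ is still standard normal under $\Pr'$. Lemma 1, applied from $\tau_l$ on, bounds the mean of $\zeta_l(w,U)-\zeta_l^\circ$ by an absolute constant $C_0$. With $M_1=M+4C_0$, we get $\Pr'(\zeta_l(w,U)>M_1)\le1/4$. Hence $\Pr'(E_{l+1})\le1/2$.

The likelihood ratio of $\Pr'$ has second moment at most $e^{(M_3+2)^2}$. The Cauchy–Schwarz inequality proves the claim, with $c_0=\frac14e^{-(M_3+2)^2}$.

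*Step 4: Conclusion.* Let $R_l$ be the number of regular scales in $L$ below $l$. By Step 3, $1_{E_l}(1-c_0)^{-R_l}$ is a supermartingale for $\min L\le l\le\max L+1$. Its initial mean is at most the probability on the right of (14). Outside an event of probability $O(\rho^2)$, the event on the left of (14) makes its final value at least $(1-c_0)^{-|L|/2}$. Since $|L|$ is of order $\log n$, (14) follows. ∎

To finish, apply the Borel–Cantelli lemma. Almost surely, the conclusion of Lemma 6 holds for all small $\rho$. Every $a\in A$ lies in the closure of a $\rho$-cell that receives infinitely many actions. So the points at a distance in $[4\rho,8\rho)$ from $a$ receive at most $C\rho^{-q}$ actions in all, uniformly in $a$. The points of $A$ are therefore uniformly separated, and $A$ is finite. Summing over scales gives the stated bound. Theorem 1 follows on taking a sequence $q\to0$. ∎

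### Proof of Theorem 2

**Lemma 7:** *Optimal plans exist. Moreover, after every history:*

*(a) $|W_t(x)-W_t(x')|\le C\|s_t(x,\cdot)-s_t(x',\cdot)\|_\infty$.*

*(b) $J_t(x)+M_tx^2$ is convex on every open subinterval of $\Gamma$ that contains none of $x_1,\dots,x_t$, where $M_t=C(1+t+\|f_t'\|_\infty^2)$.*

**Proof:** Write $X_1=x,X_2,\dots$ for the future actions, and $\xi_1,\xi_2,\dots$ for the standardized forecast errors of their outcomes. Under the agent's beliefs the $\xi_i$ are i.i.d. standard normal and independent of the circumstances. The $n$-th future outcome is
$$\mu_t(X_n)+(T\xi)_n,$$
where $T$ is the lower-triangular Cholesky factor of $\Sigma=\mathrm{Id}+(s_t(X_i,X_j))_{i,j\le n}$. A continuation strategy can thus be described as a rule that makes each $X_n$, $n\ge2$, a function of the forecast errors and circumstances observed so far. The set of such rules does not depend on $x$ or on beliefs.

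Along a path of matrices $\Sigma\succeq\mathrm{Id}$ with bounded entries,
$$T'=T\,\Phi(T^{-1}\Sigma'T^{-\top}),$$
where $\Phi$ keeps the lower triangle and halves the diagonal. The operator norms satisfy $\|T^{-1}\|\le1$ and $\|T\|\le C\sqrt n$. In Frobenius norm, therefore,
$$\|T'\|\le C\sqrt n\,\|\Sigma'\|,\qquad\|T''\|\le C\sqrt n\,(\|\Sigma'\|^2+\|\Sigma''\|). \tag{17}$$

For (a), fix a rule, replace $X_1$ by $x'$, and join the two matrices by a segment. Each entry moves by at most $2\|s_t(x,\cdot)-s_t(x',\cdot)\|_\infty$. By (17), the expected payoff at step $n\ge2$ moves by at most $Cn^2$ times this amount. Discount, sum, and take the supremum over rules.

The same estimate shows that $J_t(x)$ is jointly continuous in $x$ and the history. Maximizers can thus be selected measurably, so optimal plans exist.

For (b), let $(u,v)$ be such an interval and let $x\in(u,v)$. Let $\varphi$ be the tent on $(u,v)$ with its peak, of height one, at $x$. Fix a rule and replace *every* $X_n$ by $X_n+\varepsilon\varphi(X_n)$, where $|\varepsilon|<\min(x-u,v-x)$. This map is increasing and fixes all past actions. So $f_t(X_n)$ and all minima of two actions, past or future, are affine in $\varepsilon$.

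The posterior covariance $s_t(X_i,X_j)$ equals $\min(X_i,X_j)$ minus a bilinear form, of norm at most one, in the vectors $(\min(X_i,x_k))_{k\le t}$ and $(\min(X_j,x_k))_{k\le t}$. Each entry of $\Sigma$ is therefore quadratic in $\varepsilon$, with second derivative at most $2t$ in absolute value. By (3), its first derivative is at most $2$ in absolute value.

By (17) and (A.1), the discounted payoff, leaving out the first term $b$, has second derivative in $\varepsilon$ bounded by $M_t$. Taking the supremum over rules gives
$$J_t(x+\varepsilon)+J_t(x-\varepsilon)-2J_t(x)\ge-M_t\varepsilon^2 .$$
Since $J_t$ is continuous, (b) follows. ∎

*Step 1: Optimal paths are status-quo optimal.* By (3) and Lemma 7(a), $W_t(\cdot)$ and $s_t(\cdot)$ are Lipschitz, uniformly in $t$. Optimality of $x=x_{t+1}$ therefore gives
$$\bar V(\mu_t(y),s_t(x))\le\bar V(\mu_t(x),s_t(x))+C|y-x| .$$
By Lemma 2, the $\mu_t$ are almost surely uniformly bounded. On their range $\partial\bar V/\partial m$ is bounded away from zero. So (1) holds, and Theorem 1 applies.

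*Step 2: For all large $t$, a new action $x_{t+1}$ is at least $t^{-5}$ away from all earlier actions.* Suppose that $x$ and $x'$ lie in one of the intervals of Lemma 7(b), and are optimal at $\theta$ and $\theta'>\theta$ respectively. Since $b_{x\theta}>0$, we have $x\le x'$.

By Lemma 7(b), $J_t$ has no concave kink in this interval. It is therefore differentiable at both maximizers, with $J_t'=-b_x$. Convexity gives
$$b_x(x',\theta')-b_x(x,\theta)\le2M_t(x'-x),$$
and hence $\theta'-\theta\le CM_t(x'-x)$.

The new interior actions within $t^{-5}$ of an old one lie in at most $2t$ such intervals, each of length at most $t^{-5}$. By (A.2), the conditional probability of choosing one is at most $CM_tt^{-4}$. Almost surely $\|f_t'\|_\infty\le\sum|y_i-f_t(x_i)|=O(t)$, so $M_t=O(t^2)$. The conditional Borel–Cantelli lemma proves the claim, since each endpoint of $\Gamma$ is new at most once.

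*Step 3: Each $a\in A$ is the limit of $x_t$ along a set of dates of positive frequency.* Let $a,a'\in A$. By Lemmas 2 and 7(a), as $(t,x,x')\to(\infty,a,a')$,
$$J_t(x)-J_t(x')\to\bar V(\hat\psi(a),0)-\bar V(\hat\psi(a'),0).$$
Hence
$$\text{if }(x_t,\theta_t)\to(a,\theta)\text{ along a subsequence, then }a\text{ maximizes }\pi(\cdot,\theta)\text{ on }A. \tag{18}$$

Suppose that $a$ is the *unique* maximizer on $A$ at some $\theta$. It is then the unique maximizer on a compact interval of circumstances with positive probability. By (18), $x_t\to a$ along the dates at which $\theta_t$ is in that interval. The law of large numbers, applied to intervals with rational endpoints, gives the claim. Under (R), such a $\theta$ exists.

Under (T.1), suppose that there is no such $\theta$. By (18) and $b_{x\theta}>0$, $a$ is then a maximizer on $A$ at exactly one $\theta^*$. Either three points of $A$ tie at $\theta^*$, or two tie and $\theta^*$ is an endpoint of $\Theta$. I show that both events are null.

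Fix three (respectively, two) disjoint compact intervals $I_j\subset(0,\infty)$ with rational endpoints. Consider the event that $\|\hat\psi\|_\infty$ is below a given integer, that each $I_j$ contains exactly one point $a_j$ of $A$, lying in its interior, and that these points tie as described. Countably many such events cover all cases.

By Theorem 1, for large $n$ one of the first $n$ actions in $I_j$, say $z_j$, is within $n^{-18}$ of $a_j$. Brownian paths are Hölder with exponent $1/3$. So, for large $n$, the payoffs $\pi(z_j,\theta^*)$ differ by at most $n^{-5}$, and each $z_j$ is at least $1/n$ away from $\partial I_j$.

Condition on the agent's history at the first date at which every $I_j$ has received $n$ actions. Fix one of the at most $n^3$ possible choices of the $z_j$. Some interval, say $I_1$, has received exactly $n$ actions. Condition also on the Brownian motion outside the interior of $I_1$. Then $\hat\psi(z_1)$ is normal, with variance
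$$\sup_g\frac{g(z_1)^2}{\int g'^2+\sum g(x_i)^2}\ \ge\ \frac1{3n}.$$
The supremum is over $g$ vanishing outside $I_1$, and the bound uses a tent of half-width $1/n$.

The near-tie between the other two points confines $\theta^*$ to a known interval of length $O(n^{-5})$. In the two-point case, $\theta^*$ is a given endpoint. The remaining near-tie then confines $\hat\psi(z_1)$ to an interval of length $O(n^{-5})$. The total probability is $O(n^3\cdot n^{1/2}\cdot n^{-5})$. This is summable, so the event is null.

*Step 4: Each $a\in A$ is actually chosen.* By Theorem 1, only $O(\sqrt t)$ actions ever lie at distance $t^{-6}$ or more from $A$. By Step 3, for all large $t$, one of $x_1,\dots,x_t$ is therefore within $t^{-6}$ of $a$.

If $a$ were never chosen, there would be infinitely many $t$ for which $x_{t+1}$ is strictly closer to $a$ than all its predecessors. Such an action is new and lies within $2t^{-6}$ of an old one. This contradicts Step 2.

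*Step 5: No chosen action is a limit of different actions.* Condition on $\hat\psi$ and truncate as in (7). Fix $i_0$ and put $a=x_{i_0}$. Let $\mathcal B$ be the event that no truncation occurs and that actions greater than $a$ accumulate at $a$. Accumulation from the left is treated in the same way, so it suffices to show that $\Pr(\mathcal B)=0$.

On $\mathcal B$, let $a+d_1>a+d_2>\cdots$ be the successive actions after date $i_0$ that set a record for closeness to $a$ from the right. I first show that $d_{j+1}/d_j\to1$ almost surely on $\mathcal B$.

Fix $\varepsilon\in(0,1)$. Suppose that $x=x_t>a$, and that no earlier action lies in $(a,v)$, where $v=x+\varepsilon(x-a)$. Suppose also that a later action lies in $(a,v)$, and let $z$ be the first. When $z$ is chosen, the current function $f$ is affine on $[a,x]$ and on $[x,v]$. At $x$ its slope increases by $\sigma=f(x)-y_t\ge-B-y_t$.

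Use (7) to compare $z$ with $a$ and with $v$. If $z\le x$, this gives $\sigma(v-x)\le2B(v-a)$. If $z\ge x$, it gives $\sigma(x-a)\le2B(v-a)$. In either case $\sigma\le4B/\varepsilon$.

An observation $y_t<-B-4B/\varepsilon$ therefore closes $(a,v)$ forever, and its conditional probability is bounded below. By the conditional Borel–Cantelli lemma, on $\mathcal B$ only finitely many records satisfy $d_j\ge(1+\varepsilon)d_{j+1}$. So $d_{j+1}/d_j\to1$.

Now let $I=(a,a+\rho)$, and let $\varphi=\operatorname{dist}(\cdot,\partial I)/\rho$ on $I$ and zero elsewhere. Almost surely on $\mathcal B$, the following hold as $\rho\to0$.

(a) $\sum_i\varphi(x_i)^2\to\infty$, because the number of records in the middle half of $I$ diverges.

(b) $\sum_i\varphi(x_i)=O(\rho^{-q})$ for every $q\in(0,1)$. Indeed, by Theorem 1, the actions at a distance in $[r,2r)$ from $a$ contribute $O(r^{1-q}/\rho)$.

(c) All shortfalls in $I$ are at most $h=\rho^{1/13}$. To see this, put $N=\lfloor\rho^{-1/6}\rfloor$. By Step 2, $I$ receives no action before date $\rho^{-1/5}$. By Step 3 and Theorem 1, the interval of length $1/(2N)$ centered at $a$, which contains $I$, has by then received at least $N$ actions. Finally, (S) holds for all large $N$ by the Borel–Cantelli lemma.

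Fix $M$ with $K=M^{1/3}\ge4B$. Let $\tau$ be the first date at which $\sum_{i_0<i\le\tau}\varphi(x_i)^2\ge M$. On $\mathcal B$, for all small $\rho$, we have $\tau<\infty$ by (a), and $(h+4K\rho)\sum\varphi(x_i)\le K$ by (b) and (c). By Lemma 4, one of two events must then occur:

- $|\eta_i|>\frac12K\varphi(x_i)^{-1/2}$ for some $i\in(i_0,\tau]$ with $x_i\in I$;
- $\tau<\infty$ and $\sum_{i_0<i\le t}\varphi(x_i)\eta_i\ge-9K$ for all $t\le\tau$.

By the fourth-moment inequality, the first has probability at most $48(M+1)/K^4$.

For the second, fill in the Gaussian increments with independent Brownian bridges. The sums become a Brownian motion observed at times that span $[0,M]$ with gaps of at most $1/4$. After rescaling to $[0,1]$, both the gaps and the barrier $-9K/\sqrt M$ tend to zero as $M\to\infty$. Brownian motion is continuous and almost surely has a negative minimum on $[0,1]$.

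Both probabilities thus tend to zero as $M\to\infty$, uniformly in $\rho$. Fatou's lemma gives $\Pr(\mathcal B)=0$.

*Step 6: Conclusion.* An infinite set of actions would have an accumulation point, which would belong to $A$. Steps 4 and 5 exclude this, proving (i). In particular, $x_t\in A$ from some date on.

Since $b_{x\theta}>0$, two points of $A$ tie for at most one $\theta$, and the maximizer on $A$ is nondecreasing in $\theta$. Part (ii) now follows from (18). ∎

### Proof of Theorem 3

The description of strategies in Lemma 7, the bound (17) and the existence of optimal plans remain valid for a continuously differentiable covariance. Fix a history of length $t$, an interior action $x$, and a continuation rule that is optimal after $x$. Let $F(x')$ be the expected discounted payoff from choosing $x'$ and then following this rule, leaving out the first term $b$. Then $F\le J_t$ and $F(x)=J_t(x)$.

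The functions $\mu_t$ and $s_t$ are continuously differentiable. By (17) and dominated convergence, $F$ is differentiable. If $x$ maximizes $J_t+b(\cdot,\theta)$, it also maximizes $F+b(\cdot,\theta)$, so
$$F'(x)+b_x(x,\theta)=0 .$$
This holds for at most one $\theta$. By (A.2), each of the finitely many interior actions already used has conditional probability zero of being chosen at date $t+1$. ∎
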